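# Efficient Estimation and Optimal Local Tests in Gaussian Functional Structural Equation Models for Twin Data

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the best attainable local power for testing the genetic variance at one location in the Gaussian functional ACE model. We assume $s$-Hölder covariance kernels and noisy observations of $n$ families on a common grid of $N$ points. Suppose that the grid is dense ($N\gg n^{1/(2s)}$ if equally spaced) and that the functional unique environmental variance is positive at the location. We then derive the maximin power envelope and construct a test that attains it. The weighted likelihood ratio test of Luo et al. (2019) is strictly less powerful whenever measurement error and a common environmental effect are present there, and its relative efficiency can be arbitrarily small. Our test rests on an efficient estimator of all three kernels, which converges weakly in the supremum norm on slightly denser grids. For equally spaced grids and error variances bounded away from zero, we also find the minimax detection rate at every location, from sparse to dense sampling.

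**Keywords** Covariance function; Detection boundary; Power envelope; Semiparametric efficiency; Twin study.

## 1 Introduction

This work is motivated by the problem of locating heritable regions along a curve, such as a white matter tract, measured on monozygotic (MZ) and dizygotic (DZ) twins. Luo et al. (2019) introduced the functional structural equation model (FSEM) for such data. Their main result, Theorem 2, gives the limit of a kernel-weighted likelihood estimator of the variance functions and the local power of the weighted likelihood ratio (WLR) test. It shows that WLR improves on the pointwise likelihood ratio test. Its conditions require $N\gg n^{1/2}\log n$, and those of their Theorem 3 on covariance kernels require $N\gg n^{5/4}$.

Three questions remain. First, how powerful can a test be? Risk and Zhu (2021) and Motwani et al. (2025) proposed positive semidefinite estimators of the genetic covariance, but to our knowledge no efficiency bound is available for the functional model. Second, can curves be used more fully than by local averaging? Berger and Holzmann (2024) proved a uniform central limit theorem for one covariance kernel when $N$ exceeds $n^{1/(2s)}$ by a logarithmic factor, and Cai et al. (2026) treated random designs. On dense grids these results recover the limit of the noiseless sample covariance. We show that in the twin model this limit is in general inefficient. Third, is $n^{-1/2}$ the right detection rate? The transition from sparse to dense sampling is well studied for estimation (Cai and Yuan, 2011), but a variance tested at zero behaves differently.

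Our contributions, all for Gaussian data with Hölder kernels, are as follows.

- On dense grids, we construct an efficient estimator of the three kernels and prove its weak convergence (Theorem 1).
- On dense grids, and where the functional unique environmental variance is positive, we derive and attain the maximin local power envelope (Theorem 2).
- We characterize when this test beats WLR, and when it beats even a pointwise likelihood ratio test applied to noiseless data (Theorem 3).
- On equally spaced grids with nonvanishing noise, we determine the minimax detection rate. It can be polynomially faster than $n^{-1/2}$ (Theorem 4).

Several ingredients are classical. Anderson (1973) treated efficient estimation of finite covariance matrices with linear structure. Correcting an estimator by regression on moment constraints is used by Bickel et al. (1991) and by Peng and Schick (2005), whose equal-marginals problem is the closest analogue of ours. Ridge regularization of a continuum of constraints is due to Carrasco and Florens (2000). Choi et al. (1996) developed semiparametric power envelopes, and Schmitz et al. (1998) observed that multivariate twin analyses can gain power. The additional difficulties here are noisy discrete curves, uniform convergence, and a null hypothesis on the boundary of an infinite-dimensional cone.

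Section 2 presents the procedures, Section 3 their properties, and Section 4 an example. Section 5 concludes. Assumptions and proofs are in the appendices.

## 2 Methods

### 2.1 Functional Structural Equation Model

There are $n_1$ MZ pairs, $n_2$ DZ pairs and $n_3$ singletons, with $n=n_1+n_2+n_3$. At grid points $v_1,\dots,v_N$ in $V=[0,1]$ we observe, for member $r$ of family $i$,
$$y_{ir}(v)=x_{ir}^T\beta(v)+a_{ir}(v)+c_i(v)+e_{ir}(v)+\epsilon_{ir}(v),\qquad x_{ir}\in\mathbb R^p. \tag{1}$$
The genetic, common environmental and unique environmental effects are independent centered Gaussian processes with kernels $A$, $C$ and $E$. These are $\Sigma_a$, $\Sigma_c$ and $\Sigma_{e,G}$ in Luo et al. (2019). The genetic effects of co-twins are jointly Gaussian with cross-covariance $A$ (MZ) or $A/2$ (DZ). Their unique effects are independent, as are different families. The errors $\epsilon_{ir}(v_k)\sim N(0,\tau(v_k))$ are independent of each other and of everything else.

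Fix $s,L>0$ and put $\ell=\lceil s\rceil-1$. Let $\|\cdot\|_s$ be the Hölder norm on $V^2$: the largest supremum of the derivatives of order at most $\ell$, plus the largest $(s-\ell)$-Hölder constant of those of order $\ell$. The parameter $\theta=(A,C,E)$ ranges over the set $\Theta$ of triples of positive semidefinite kernels with $\|\theta\|_s:=\max(\|A\|_s,\|C\|_s,\|E\|_s)\le L$.

Replace each pair by $(y_{i1}\mp y_{i2})/\sqrt2$. This gives five independent samples, whose smooth parts have kernels $K_j=m_j^T\theta$:

| $j$ | Sample | $K_j$ | Limiting fraction $\pi_j$ |
|---|---|---|---|
| 1 | MZ differences | $E$ | $\alpha_1$ |
| 2 | DZ differences | $E+A/2$ | $\alpha_2$ |
| 3 | MZ sums | $E+2C+2A$ | $\alpha_1$ |
| 4 | DZ sums | $E+2C+3A/2$ | $\alpha_2$ |
| 5 | Singletons | $E+C+A$ | $\alpha_3$ |

Here $\alpha_r=\lim n_r/n$. If $\alpha_3=0$, the procedures omit sample 5 and the constraint below that involves it.

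Let $\nu_j$ be the size of sample $j$ minus $p$. Within that sample, take $\nu_j$ orthonormal contrasts orthogonal to the covariates. This removes $\beta$ and leaves independent curves
$$Y_{ji}=X_{ji}+\varepsilon_{ji},\qquad X_{ji}\sim \mathrm{GP}(0,K_j),\qquad i\le\nu_j,$$
with independent errors of variance $\tau$. For $F=(F_j)$, define
$$\mathcal PF=\big(2(F_2-F_1),\ \tfrac12(F_3-F_1)-2(F_2-F_1),\ F_1\big),$$
$$\mathcal RF=(F_1+F_3-F_2-F_4,\ F_1+F_3-2F_5).$$
Then $\mathcal PK=\theta$ and $\mathcal RK=0$. Conversely, $\mathcal RF=0$ implies $F_j=m_j^T\mathcal PF$. The constraint $\mathcal RK=0$ holds at every pair of locations, and it is the source of our gain in efficiency.

### 2.2 Estimation Procedure

Write $\psi$ for a finite linear combination of point values of a triple of kernels, for example $\psi(\theta)=A(v,v)$. Let $G=(G_j)$ consist of independent centered Gaussian processes with
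$$\operatorname{cov}\{G_j(u,u'),G_j(x,x')\}=\pi_j^{-1}\{K_j(u,x)K_j(u',x')+K_j(u,x')K_j(u',x)\}. \tag{2}$$
Let $\mathbb H$ be the product of one copy of $L^2(V^2)$ for each component of $\mathcal R$. For $g\in\mathbb H$, put
$$Q_\psi(g)=\operatorname{var}\{\psi(\mathcal PG)-\langle g,\mathcal RG\rangle\}=Q_\psi(0)-2\langle\gamma_\psi,g\rangle+\langle g,\Omega g\rangle.$$
Here $\gamma_\psi=\mathbb E\{\psi(\mathcal PG)\mathcal RG\}$, and $\Omega$ is the covariance operator of $\mathcal RG$. By (2), both are explicit quadratic expressions in the $K_j$. The estimator is computed in three steps.

- **Step (I): smooth each curve twice.** Partition $V$ into $1/b$ blocks of length $b$, and each block into $2\ell+1$ equal cells. Choose $2q$ grid points in every odd-numbered cell. In each block, form $2q$ disjoint node sets, each containing one chosen point from every odd cell. Let $S_1f$ be the average of the Lagrange interpolants of $f$ on the first $q$ sets, and $S_2f$ the average on the others.

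- **Step (II): estimate the sample kernels** by
$$\widehat K_j(u,u')=\frac1{2\nu_j}\sum_i\{S_1Y_{ji}(u)S_2Y_{ji}(u')+S_2Y_{ji}(u)S_1Y_{ji}(u')\}.$$
Also put $\widehat\tau(u)=\nu_1^{-1}\sum_iS_1(Y_{1i}^2)(u)-\widehat K_1(u,u)$.

- **Step (III): regress on the constraints.** Obtain $\widehat Q_\psi,\widehat\gamma_\psi,\widehat\Omega$ by substituting $(\widehat K_j,\nu_j/n)$ for $(K_j,\pi_j)$ in (2). With $\lambda=\max(n^{-1/8},q^{-1/2})$, set
$$\widehat g_\psi=(\widehat\Omega+\lambda I)^{-1}\widehat\gamma_\psi,\qquad \psi(\widehat\theta)=\psi(\mathcal P\widehat K)-\langle\widehat g_\psi,\mathcal R\widehat K\rangle,\qquad \widehat W_\psi=\widehat Q_\psi(\widehat g_\psi).$$
If the inverse does not exist, take $\widehat g_\psi=0$.

These formulas are linear in $\psi$, so they define $\widehat\theta=(\widehat A,\widehat C,\widehat E)$. Since $\widehat K$ is piecewise polynomial, Step (III) solves a finite linear system.

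### 2.3 Inference Procedure

Fix $v\in V$ and a level $\alpha\in(0,1/3)$. We test $H_0:A(v,v)=0$ against $H_1:A(v,v)>0$.

#### 2.3.1 Efficient Test

Take $\psi(\theta)=A(v,v)$ and reject when
$$T_n=\sqrt n\,\widehat A(v,v)/\widehat W_\psi^{1/2}>z_\alpha,$$
where $z_\alpha$ is the upper normal quantile. Set $T_n=0$ if $\widehat W_\psi\le0$.

#### 2.3.2 Finite-Sample Test

For the grid $v_k=(k-1/2)/N$, we use a smoothed version of the within-pair comparison of Haseman and Elston (1970). Put $b_0=(nN^2)^{-1/(2s+2)}$ and $d=\min_k|v-v_k|$. Choose weights $w_k$ and a bound $B$ as follows.

- If $Nb_0\ge4\ell+2$, use the weights of $S_1$ at $v$, with $b=1/\lfloor1/b_0\rfloor$ and $q=\lfloor Nb/(4\ell+2)\rfloor$. Put $B=c_0b^s$.
- Otherwise, use the nearest grid point if $s\le2$. If $s>2$, interpolate at $\ell+1$ consecutive grid points including the nearest. In both cases put $B=c_0N^{-s}(Nd)^{\min(s,2)}$.

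The constant $c_0=c_0(s,L)$ is chosen so that (12) below holds. Let $\widehat\sigma_j^2=\nu_j^{-1}\sum_i\{\sum_kw_kY_{ji}(v_k)\}^2$ and $\delta=2\{\alpha\min(\nu_1,\nu_2)\}^{-1/2}$. Reject when
$$\widehat\sigma_2^2/(1+\delta)>\widehat\sigma_1^2/(1-\delta)+B/2. \tag{3}$$

## 3 Asymptotic Properties

Assumptions (A1)–(A4) are listed in Appendix A. Define
$$Z=\mathcal PG-\mathbb E(\mathcal PG\mid\mathcal RG),\qquad W_\psi=\operatorname{var}\psi(Z)=\inf_{g\in\mathbb H}Q_\psi(g).$$
Write $W_*$ for $W_\psi$ when $\psi(\theta)=A(v,v)$. A sequence $\theta_n=(A_n,C_n,E_n)\in\Theta$ is *local* to $\theta$ if $\|\theta_n-\theta\|_s=O(n^{-1/2})$.

**Theorem 1.** *Suppose that (A1) and (A2) hold, and let $\theta\in\Theta$. In (i) and (ii), the true parameter $\theta_n\in\Theta$ satisfies $\|\theta_n-\theta\|_\infty=o(n^{-1/8})$.*

*(i) For every $\psi$, $\sqrt n\,\psi(\widehat\theta-\theta_n)\to_dN(0,W_\psi)$ and $\widehat W_\psi\to_pW_\psi$.*

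*(ii) Under (A3), $\sqrt n(\widehat\theta-\theta_n)\Rightarrow Z$ in $\ell^\infty(V^2)^3$. If also $\sqrt n\|S_1\tau-\tau\|_\infty\to0$, then $\sqrt n\|\widehat\tau-\tau\|_\infty\to_p0$.*

*(iii) Let $\|\theta\|_s<L$. If an estimator satisfies $\sqrt n\{\widetilde\psi_n-\psi(\theta_n)\}\to_dN(0,W)$ along every local sequence, then $W\ge W_\psi$.*

Restricting (ii) to the diagonal gives joint weak convergence for the three variance functions of Luo et al. (2019), with $\widehat E(u,u)+\widehat\tau(u)$ estimating their $\sigma_e^2(u)$. Part (iii) shows that the limit is efficient. The kernels may have any rank, including zero.

**Theorem 2.** *Suppose that (A1) and (A2) hold.*

*(i) For every $e_0>0$, $P(T_n>z_\alpha)\to\alpha$ uniformly over $\theta\in\Theta$ with $A(v,v)=0$ and $E(v,v)\ge e_0$.*

*Now fix $h>0$ and $\theta\in\Theta$ with $A(v,v)=0<E(v,v)$. Put $\Pi(h)=\Phi(hW_*^{-1/2}-z_\alpha)$.*

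*(ii) If $\theta_n\in\Theta$, $\|\theta_n-\theta\|_\infty\to0$ and $\sqrt nA_n(v,v)\to h$, then $\liminf P_{\theta_n}(T_n>z_\alpha)\ge\Pi(h)$. The power converges to $\Pi(h)$ if the sequence is local.*

*(iii) Let $\|\theta\|_s<L$, and consider any test with asymptotic level at most $\alpha$ along every local null sequence. For each $\eta>0$, there is a local sequence with $A_n(v,v)=h/\sqrt n$ along which the upper limit of its power is at most $\Pi(h)+\eta$.*

Thus $\Pi$ is the maximin envelope, and $T_n$ attains it without knowing $\theta$. In particular, $T_n$ is asymptotically most powerful among tests whose local power at $\theta$ depends only on $h$. The bound in (iii) holds even if $\beta$ is known and complete noiseless curves are observed.

By Theorem 2(ii) of Luo et al. (2019), WLR has local power $\Phi(hW_{\rm WLR}^{-1/2}-z_\alpha)$. Here $W_{\rm WLR}$ is the first diagonal entry of their sandwich matrix $\mathcal I_K^{-1}\mathcal I_{1,K}\mathcal I_K^{-1}$. Let $W_{\rm pt}$ be the corresponding variance for the pointwise likelihood ratio test with noiseless data at $v$. Write
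$$e=E(v,v),\quad c=C(v,v),\quad f=e+2c,\quad \kappa=8(\alpha_1^{-1}+\alpha_2^{-1}).$$

**Theorem 3.** *Let $\theta\in\Theta$ satisfy $A(v,v)=0<e$, and let $\tau$ be continuous.*

*(i) We have*
$$\frac{\kappa e^2}2\le W_*\le W_{\rm pt}=\frac{\kappa e^2f^2}{e^2+f^2}\le W_{\rm WLR}=\kappa\{\omega^2e^2+(1-\omega)^2f^2\},$$
*where $\omega=\{f+\tau(v)\}^2/[\{e+\tau(v)\}^2+\{f+\tau(v)\}^2]$.*

*(ii) $W_{\rm pt}=W_{\rm WLR}$ if and only if $c\,\tau(v)=0$. Moreover, $W_*=W_{\rm pt}$ if and only if $C(v,\cdot)=(c/e)E(v,\cdot)$.*

*(iii) Suppose $A\equiv0$. Let $\|\cdot\|_j$ be the norm of the reproducing kernel Hilbert space $\mathcal H_j$ of $K_j$. Let $U$ be the positive contraction on $\mathcal H_1$ with $\langle U\phi,\phi\rangle_1=\|\phi\|_3^2$, and let $\mu$ be its spectral measure at the unit vector $E(v,\cdot)/\sqrt e$. Then*
$$W_*=\kappa e^2\iint\frac{\mu(dx)\,\mu(dy)}{1+xy}.$$

Theorem 2(ii) of Luo et al. (2019) assumes $c>0$. In that setting, WLR is strictly inefficient whenever there is measurement error at $v$. Even removing the error entirely leaves a gap, unless the two environmental effects have proportional covariances with the location $v$.

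**Theorem 4.** *Suppose that (A4) holds, and define*
$$\rho(e)=\frac e{\sqrt n}+\min\Big\{\frac1{\sqrt n},\,(nN^2)^{-\frac s{2s+2}}\Big\}+N^{-s}(Nd)^{\min(s,2)}.$$
*There are positive constants $c_1,c_2,n_0$, depending only on $(s,L,\alpha,\eta_0)$, such that the following hold for all $n\ge n_0$, $N\ge\ell+1$ and $v\in V$.*

*(i) Test (3) has level at most $\alpha$ over all null $\theta\in\Theta$. Its power is at least $1-\alpha$ whenever $\theta\in\Theta$ and $A(v,v)\ge c_1\rho(E(v,v))$.*

*(ii) Let $e\in[0,L]$. Every test with level $\alpha$ over the null parameters having $E(v,v)=e$ has power at most $2\alpha$ at some $\theta\in\Theta$ with $E(v,v)=e$ and $A(v,v)\ge c_2\rho(e)$.*

Test (3) does not need to know $e$. The case $E\equiv0$ is the one simulated by Luo et al. (2019). There, for $s=2$ and $N\ge n^{1/4}$, the detection rate is $(nN^2)^{-1/3}$. This is $o(n^{-2/3})$ under their grid condition. By contrast, $W_{\rm WLR}$ remains positive when $c\tau(v)>0$, so WLR has a nondegenerate power curve on the scale $n^{-1/2}$.

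## 4 An Example

Let $A\equiv0$, $E\equiv e$ and $C=c\,\phi\otimes\phi$, where $c>0$ and $\phi$ is smooth and nonconstant with $\phi(v)=1$. The functions $1$ and $\phi$ are linearly independent, so $\|1\|_3=\|1\|_1$ and $U=I$. Hence $W_*=\kappa e^2/2$, which is the value obtained with neither measurement error nor a common environmental effect.

The following ratios are computed from Theorem 3. They give the factor by which each competitor's sample size must grow to match the local power of $T_n$.

| $(e,c,\tau(v))$ | $W_{\rm pt}/W_*$ | $W_{\rm WLR}/W_*$ |
|---|---|---|
| $(1,1,1)$ | 1.80 | 2.00 |
| $(1,2,4)$ | 1.92 | 3.95 |
| $(0.1,1,1)$ | 2.00 | 12.61 |

As $e\to0$ with $c$ and $\tau(v)$ fixed and positive, the first ratio tends to its upper bound 2 and the second tends to infinity.

## 5 Conclusions

For the Gaussian FSEM on dense grids, we have identified and attained the efficiency bound and, when $E(v,v)>0$, the local power envelope. For equally spaced noisy grids, we have also found the detection rate from sparse to dense sampling.

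Some problems remain open. On sparse grids, or when $E(v,v)=0$, we obtain rates but not sharp constants. The procedures use $s$, and test (3) also uses $L$. Our efficiency comparisons are asymptotic, and we have not studied the finite-sample choice of $\lambda$. Non-Gaussian effects would require a different variance estimator.

## 6 Appendix A: Assumptions

**Assumption (A1).** Model (1) holds with parameter in $\Theta$ and $0\le\tau\le L$. The grid and covariates are deterministic, $\beta$ is arbitrary, and $p=o(n)$. Moreover, $n_r/n\to\alpha_r$ with $\alpha_1,\alpha_2>0$.

**Assumption (A2).** Every cell in Step (I) contains at least $2q$ grid points, $q\to\infty$, and $nb^{2s}\to0$.

**Assumption (A3).** $\log(1/b)=o(q)$ and $\log(1/b)=O(n)$.

**Assumption (A4).** Model (1) holds with parameter in $\Theta$, deterministic covariates, $v_k=(k-1/2)/N$ and $L^{-1}\le\tau\le L$. Moreover, $\min(\nu_1,\nu_2)\ge\eta_0n$ for a constant $\eta_0>0$.

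REMARKS. Grids and covariates that are random and independent of the effects and errors are handled by conditioning. On an equally spaced grid, (A2) can be met exactly when $N/n^{1/(2s)}\to\infty$. The end of Appendix B shows that this condition is necessary for Theorem 2 to hold at every $v$. Assumptions (A2) and (A3) can both be met when $N\gg n^{1/(2s)}\log n$.

The assumptions of Theorem 2 of Luo et al. (2019) imply (A1)–(A3) with $s=2$, large $L$, and $b$ of the order of their bandwidth $h_1$. Indeed, their design density is bounded below and $\log(1/h_1)=o(Nh_1)$. Chernoff's bound therefore gives at least a constant times $Nb$ points in every cell, with probability tending to one. Their Lipschitz condition and $nh_1^2\to0$ give the condition on $\tau$ in Theorem 1(ii).

## 7 Appendix B: Proofs

The symbol $\lesssim$ hides constants that are uniform over $\Theta$, $\tau$ and the grid. We use three standard facts.

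**(F1)** A centered quadratic form $\xi$ in Gaussian variables, or an $L^2$ limit of such forms, satisfies $\|\xi\|_r\le(r-1)\|\xi\|_2$ for $r\ge2$ (Janson, 1997, Theorem 5.10). Hence $\xi$ is subexponential. By Bernstein's inequality, the largest of $M\ge2$ sums $\nu^{-1/2}\sum_{i\le\nu}\xi_i$ of independent copies, with standard deviations at most $\sigma$, is $O_p\{\sigma(\sqrt{\log M}+\nu^{-1/2}\log M)\}$ in absolute value.

**(F2)** Consider continuous processes on $V^2$ whose values are such forms, with bounded variances and mean squared increments $\lesssim|t-t'|^{\min(s,1)}$. They are tight in the supremum norm, by (F1) and the Kolmogorov–Chentsov criterion.

**(F3)** If $K'-K$ is positive semidefinite, the reproducing kernel Hilbert space of $K$ embeds contractively in that of $K'$ (Aronszajn, 1950). The same holds for their tensor squares.

### 7.1 Smoothing

Write $S_rf(u)=\sum_kw_{rk}(u)f(v_k)$. Nodes within a set are at least $b/(2\ell+1)$ apart, so their Lagrange weights are bounded on the block. Hence
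$$\sum_k|w_{rk}(u)|\lesssim1,\qquad\sum_kw_{rk}(u)^2\lesssim q^{-1}. \tag{4}$$
Both smoothers reproduce polynomials of degree $\ell$. Subtracting a Taylor polynomial therefore gives, for a covariance kernel $K$ with $\|K\|_s\lesssim1$ and $X\sim\mathrm{GP}(0,K)$,
$$\|(S_1\otimes S_2)K-K\|_\infty\lesssim b^s,\qquad \sup_u\operatorname{var}\{S_rX(u)-X(u)\}\lesssim b^s. \tag{5}$$

Let $K_j^0=\nu_j^{-1}\sum_iX_{ji}\otimes X_{ji}$. Put $G_n=\sqrt n(K^0-K)$ and $D_n=\sqrt n(\widehat K-K^0)$, where $K$ denotes the true kernels. The covariance of $G_n$ is exactly (2) with $\nu_j/n$ in place of $\pi_j$. Thus $G_n$ is tight by (F2).

**Lemma 1.** *Under (A1) and (A2), along any sequence in $\Theta$,*
$$\sup_t\mathbb E|D_n(t)|^2\to0,\qquad\mathbb E\|\mathcal RD_n\|^2\lesssim b^s+q^{-1}.$$
*Under (A3), also $\|D_n\|_\infty\to_p0$ and $\sqrt n\|\widehat\tau-S_1\tau\|_\infty\to_p0$.*

*Proof.* The two smoothers use disjoint nodes, so $\mathbb E\widehat K_j$ is the symmetrization of $(S_1\otimes S_2)K_j$. Consequently $\|\mathbb ED_n\|_\infty\lesssim\sqrt n\,b^s$, and $\mathbb E\mathcal RD_n=0$ exactly. By (4) and (5), the Gaussian variable $S_rY_{ji}(u)-X_{ji}(u)$ has variance $\lesssim b^s+q^{-1}$. The Cauchy–Schwarz inequality gives the same bound for the variance of each coordinate of $D_n(t)$. This proves the first two claims.

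For the uniform claim, write
$$S_1Y(u)S_2Y(u')=S_1X(u)S_2X(u')+\{S_1\varepsilon(u)S_2Y(u')+S_1X(u)S_2\varepsilon(u')\}.$$
Before symmetrization, the first term contributes $(S_1\otimes S_2-I)G_{nj}+O(\sqrt n\,b^s)$ to $D_{nj}$. This is uniformly $o_p(1)$, by (4) and asymptotic equicontinuity of $G_n$.

The term in braces is a centered Gaussian quadratic form with variance $\lesssim q^{-1}$. On each product of blocks, its sample average is a polynomial of degree $\ell$ in each argument. Its supremum there is bounded by a constant times its maximum at $(\ell+1)^2$ equally spaced points. Fact (F1), with $M\lesssim b^{-2}$, bounds its contribution by
$$O_p\big[q^{-1/2}\{\sqrt{\log(1/b)}+n^{-1/2}\log(1/b)\}\big]=o_p(1).$$

Finally, expand $Y^2=X^2+\tau+(2X\varepsilon+\varepsilon^2-\tau)$. The average of $S_1(X_{1i}^2)(u)$ equals $K_1^0(u,u)+o_p(n^{-1/2})$ uniformly, by the argument for the first term above. The last summand is uncorrelated across grid points. Its smoothed version therefore has variance $\lesssim q^{-1}$, and the maximal bound applies again. Subtracting $\widehat K_1(u,u)$ completes the proof. ∎

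### 7.2 The Information Bound

Let $\mathcal S_j$ be the symmetric part of $\mathcal H_j\otimes\mathcal H_j$, with norm also denoted by $\|\cdot\|_j$. Since
$$K_1\preceq K_2\preceq K_5\preceq K_4\preceq K_3\preceq2K_5,$$
(F3) gives continuous inclusions $\mathcal S_1\subset\mathcal S_2\subset\mathcal S_3=\mathcal S_4=\mathcal S_5$.

A *direction* is a triple $H=(H_a,H_c,H_e)\in\mathcal S_2\times\mathcal S_3\times\mathcal S_1$. By the inclusions, this is equivalent to $m_j^TH\in\mathcal S_j$ for all $j$. Put
$$I(H)=\tfrac12\sum_j\pi_j\|m_j^TH\|_j^2.$$
Call $H$ *simple* if its components are finite combinations of products of sections of $K_2$, $K_3$ and $K_1$, respectively. Simple directions are dense and have finite Hölder norm.

**Lemma 2.** *We have $W_\psi=\sup\psi(H)^2/I(H)$ over nonzero directions, or equivalently over nonzero simple directions, with $\sup\emptyset=0$. For every $\theta\in\Theta$, $W_*\ge\kappa E(v,v)^2/2$.*

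*Proof.* By (2), the reproducing kernel Hilbert space of $G$ is $\bigoplus_j\mathcal S_j$, with squared norm $\frac12\sum_j\pi_j\|F_j\|_j^2$. The map $\xi\mapsto\mathbb E(\xi G)$ is an isometry from the closed linear span of $G$ onto this space.

Given $H$, let $\xi$ correspond to $F_j=m_j^TH$. Then $\operatorname{var}\xi=I(H)$ and $\mathbb E(\xi\mathcal RG)=\mathcal RF=0$. It follows that $\mathbb E\{\xi\psi(Z)\}=\psi(\mathcal PF)=\psi(H)$. The Cauchy–Schwarz inequality gives $\psi(H)^2\le W_\psi I(H)$.

Conversely, take $\xi=\psi(Z)$ and $F=\mathbb E(\xi G)$. Since $\xi$ is orthogonal to $\mathcal RG$, we have $\mathcal RF=0$. Thus $H=\mathcal PF$ is a direction with $\psi(H)=I(H)=W_\psi$. Continuity of $\psi$ and $I$ permits restriction to simple directions.

For the last claim, assume $e>0$ and put
$$y=(4/\kappa)(-\alpha_1^{-1},\alpha_2^{-1},\alpha_1^{-1},-\alpha_2^{-1},0). \tag{6}$$
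Then $\mathcal Ry=0$ and $2(y_2-y_1)=1$. Take $F_j=y_j\,\phi\otimes\phi$ with $\phi=E(v,\cdot)/e$. Since $\|\phi\|_j^2\le\|\phi\|_1^2=1/e$, the direction $H=\mathcal PF$ has $H_a(v,v)=1$ and $I(H)\le2/(\kappa e^2)$. ∎

The next lemma handles the semidefiniteness constraints by moving both hypotheses into the cone.

**Lemma 3.** *Assume (A1), let $\|\theta\|_s<L$, and let $H$ be simple. There is a simple $P$ such that*
$$\theta_n^0=\theta+P/\sqrt n,\qquad\theta_n^1=\theta+(P+H)/\sqrt n$$
*are local sequences for large $n$. Any test with asymptotic level at most $\alpha$ under $\theta_n^0$ has upper limiting power at most $\Phi\{I(H)^{1/2}-z_\alpha\}$ under $\theta_n^1$. If $H_a(v,v)>0$, we may take $P_a(v,v)=0$.*

*Proof.* Write each component of $H$ as $\sum_r\pm\phi_r\otimes\phi_r$, with $\phi_r$ in the span of its sections. Let the corresponding component of $P$ be the sum of the $\phi_r\otimes\phi_r$ that carry a minus sign. Then all components of $P$ and $P+H$ are positive semidefinite. Both sequences lie in $\Theta$ for large $n$, since $\|\theta\|_s<L$.

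If $H_a(v,v)>0$, first split off the positive term $H_a(v,\cdot)\otimes H_a(v,\cdot)/H_a(v,v)$. All sections of the remainder vanish at $v$, so this choice gives $P_a(v,v)=0$.

Treat $\beta$ as known and use the five samples before removing the covariates. For sample $j$, choose finitely many orthonormal $\phi_r\in\mathcal H_j$ in which $m_j^TP$ and $m_j^TH$ have coefficient matrices $\mathsf P_j$ and $\mathsf H_j$. Under either hypothesis, a latent curve can be generated as
$$\sum_r\zeta_r\phi_r+X^\perp,\qquad X^\perp\sim\mathrm{GP}\Big(0,K_j-\sum_r\phi_r\otimes\phi_r\Big).$$
Here $\zeta$ is independent of $X^\perp$ and is centered normal, with covariance $I+\mathsf P_j/\sqrt n$ or $I+(\mathsf P_j+\mathsf H_j)/\sqrt n$. The data are therefore a randomization of the vectors $\zeta$ that does not depend on the hypothesis.

These vectors have fixed dimension. Taylor expansion of the normal density and the central limit theorem show that their log-likelihood ratio converges to $N(\mp J/2,J)$ under the two hypotheses, where
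$$J=\tfrac12\sum_j\pi_j\|\mathsf H_j\|_F^2=I(H).$$
The Neyman–Pearson lemma gives the claim. ∎

### 7.3 Proof of Theorem 1

*Expansion.* For now, let $\theta_n$ be any sequence in $\Theta$. Define $Q_n,\gamma_n,\Omega_n$ from its kernels and the fractions $\nu_j/n$, suppressing $\psi$. These are exact second moments of $G_n$. Put $g_n=(\Omega_n+\lambda I)^{-1}\gamma_n$, and define $Z_n$ by
$$\psi(Z_n)=\psi(\mathcal PG_n)-\langle g_n,\mathcal RG_n\rangle.$$
Then $\operatorname{var}\psi(Z_n)=Q_n(g_n)$, and
$$Q_n(g_n)+\lambda\|g_n\|^2\le Q_n(g)+\lambda\|g\|^2\qquad\text{for all }g\in\mathbb H. \tag{7}$$
Taking $g=0$ gives $\|g_n\|\lesssim\lambda^{-1/2}$.

By Lemma 1 and Fubini's theorem, the error of $\widehat K_j$ is $O_p(n^{-1/2})$ at a fixed point, in $L^2(V)$ along a fixed section, and in $L^2(V^2)$. Formula (2) then gives
$$|\widehat Q(0)-Q_n(0)|+\|\widehat\gamma-\gamma_n\|+\|\widehat\Omega-\Omega_n\|_{\rm op}=O_p(n^{-1/2}).$$
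Thus $\widehat\Omega+\lambda I\succeq(\lambda/2)I$ with probability tending to one, and
$$\widehat g-g_n=(\widehat\Omega+\lambda I)^{-1}\{\widehat\gamma-\gamma_n-(\widehat\Omega-\Omega_n)g_n\}=O_p(n^{-1/2}\lambda^{-3/2}).$$
Since $\lambda\ge n^{-1/8}$, it follows that
$$\widehat W_\psi-Q_n(g_n)=O_p(n^{-1/2}\lambda^{-2})=o_p(1). \tag{8}$$
Furthermore,
$$\sqrt n\,\psi(\widehat\theta-\theta_n)-\psi(Z_n)=\psi(\mathcal PD_n)-\langle g_n,\mathcal RD_n\rangle-\langle\widehat g-g_n,\mathcal R(G_n+D_n)\rangle=o_p(1). \tag{9}$$
The middle term is negligible by Lemma 1, because $(b^s+q^{-1})/\lambda\to0$.

*Normality.* The variable $\psi(Z_n)$ is a sum of independent centered Gaussian quadratic forms, identically distributed within each sample. By (F1), their fourth moments sum to at most $81\,Q_n(g_n)^2/\min_j\nu_j$. Lyapunov's theorem gives
$$\psi(Z_n)/Q_n(g_n)^{1/2}\to_dN(0,1) \tag{10}$$
whenever the variances are positive.

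*Variance.* If $\|\theta_n-\theta\|_\infty\to0$, then $Q_n(g)\to Q_\psi(g)$ for each fixed $g$. Hence (7) yields
$$\limsup Q_n(g_n)\le W_\psi. \tag{11}$$
The form $Q_\psi(g)$ is a sum of nonnegative terms proportional to the $1/\pi_j$. Therefore
$$Q_n(g_n)\ge\{1-o(1)\}Q_\psi(g_n)-O(\|\theta_n-\theta\|_\infty)(1+\|g_n\|^2).$$
When $\|\theta_n-\theta\|_\infty=o(n^{-1/8})$, the right side is at least $W_\psi-o(1)$. Together with (8)–(11), this proves (i).

*Weak convergence.* Apply (7) with $g=0$ to the functional that takes the increment of one coordinate between $t$ and $t'$. It shows that the mean squared increments of $Z_n$ are bounded by those of $\mathcal PG_n$. The same holds for the variances, so $Z_n$ is tight by (F2).

Under (A3), Lemma 1 gives $\|D_n\|_\infty=o_p(1)$ and $\|\widehat K-K\|_\infty=O_p(n^{-1/2})$. The bounds leading to (9) are then uniform over point evaluations $\psi$. Part (i) and the Cramér–Wold device identify the limit as $Z$. The assertion about $\widehat\tau$ follows from Lemma 1. This proves (ii).

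*Lower bound.* Take a simple $H$ with $\psi(H)>0$, and use the sequences of Lemma 3. If $W>0$, the test that rejects when $\sqrt n\{\widetilde\psi_n-\psi(\theta_n^0)\}>z_\alpha\sqrt W$ has limiting level $\alpha$ and limiting power $\Phi\{\psi(H)W^{-1/2}-z_\alpha\}$. Lemma 3 forces $W\ge\psi(H)^2/I(H)$. If $W=0$, the threshold $\psi(H)/2$ would separate the two sequences perfectly, contradicting that lemma. Lemma 2 now gives (iii). ∎

### 7.4 Proof of Theorem 2

Apply Lemma 2 with the fractions $\nu_j/n$. Since $\nu_1=\nu_3$ and $\nu_2=\nu_4$, it gives
$$Q_n(g_n)\ge\{\kappa/2-o(1)\}E_n(v,v)^2.$$
Along any sequence with $E_n(v,v)$ bounded away from zero, (8)–(10) therefore imply
$$\sqrt n\{\widehat A(v,v)-A_n(v,v)\}/\widehat W_\psi^{1/2}\to_dN(0,1).$$
The sequence was arbitrary, so (i) follows. Part (ii) follows from (8) and (11), together with Theorem 1(i) for local sequences.

For (iii), Lemma 2 supplies simple directions with $H_a(v,v)=h$ and $I(H)$ arbitrarily close to $h^2/W_*$. Apply Lemma 3 with $P_a(v,v)=0$. Then $\theta_n^0$ is a null sequence, and $\theta_n^1$ has genetic variance $h/\sqrt n$ at $v$. ∎

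### 7.5 Proof of Theorem 3

Positive semidefiniteness and $A(v,v)=0$ give $A(v,\cdot)=0$. Thus $K_j(v,v)$ equals $e$ for $j=1,2$ and $f$ for $j=3,4$. Put $k_j=K_j(v,v)+\tau(v)$.

The variance score of one curve in sample $j$ is $m_j(Y^2-k_j)/(2k_j^2)$. Under normalized kernel averaging with $h_1\to0$ and $Nh_1\to\infty$, the variance of the average of $Y^2$ tends to $2K_j(v,v)^2$. Up to a normalization that cancels in the sandwich,
$$\mathcal I_K=\sum_j\frac{\pi_jm_jm_j^T}{2k_j^2},\qquad\mathcal I_{1,K}=\sum_j\frac{\pi_jm_jm_j^TK_j(v,v)^2}{2k_j^4}.$$

Let $t_j=(1,0,0)\mathcal I_K^{-1}m_j\pi_j/(2k_j^2)$. These coefficients are determined by two conditions: $\sum_jt_jm_j=(1,0,0)^T$, and the vector $(t_jk_j^2/\pi_j)_j$ is annihilated by $\mathcal R$. Both conditions hold for
$$t(\omega)=2(-\omega,\ \omega,\ 1-\omega,\ -(1-\omega),\ 0),$$
because $\omega k_1^2=(1-\omega)k_3^2$ makes that vector proportional to (6). Consequently,
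$$W_{\rm WLR}=\sum_j2t_j^2K_j(v,v)^2/\pi_j=\kappa\{\omega^2e^2+(1-\omega)^2f^2\}.$$
This calculation also applies when $e=0<\tau(v)$.

Setting $\tau=0$ gives $W_{\rm pt}$, with weight $\omega_0=f^2/(e^2+f^2)$. This weight is the unique minimizer of the last display over $\omega$. We have $\omega=\omega_0$ exactly when $c\tau(v)=0$.

Next let $\xi=\sum_jt_j(\omega_0)G_j(v,v)$, which has variance $W_{\rm pt}$. It equals $\psi(\mathcal PG)+2(1-\omega_0)(\mathcal RG)_1(v,v)$. Its residual after projection on $\mathcal RG$ is therefore $\psi(Z)$. Hence $W_*\le W_{\rm pt}$, with equality exactly when $\xi$ is orthogonal to $\mathcal RG$.

Put $\phi=K_1(v,\cdot)/e$, $\chi=K_3(v,\cdot)/f$ and $r=\omega_0e^2=(1-\omega_0)f^2>0$. By (2),
$$\mathbb E(\xi G)=4r\Big(-\frac{\phi\otimes\phi}{\alpha_1},\ \frac{\phi\otimes\phi}{\alpha_2},\ \frac{\chi\otimes\chi}{\alpha_1},\ -\frac{\chi\otimes\chi}{\alpha_2},\ 0\Big).$$
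Each component of $\mathbb E(\xi\mathcal RG)$ is thus a positive multiple of $\chi\otimes\chi-\phi\otimes\phi$. Since $\phi(v)=\chi(v)=1$, it vanishes exactly when $\phi=\chi$, that is, when $C(v,\cdot)=(c/e)E(v,\cdot)$. With Lemma 2, this proves (i) and (ii).

For (iii), $A\equiv0$ gives $K_1=K_2$ and $K_3=K_4$. For any direction, $F_j=m_j^TH$ satisfies $F_2-F_1=F_3-F_4=H_a/2$. Minimizing the two weighted sums of squares gives
$$I(H)\ge\kappa^{-1}(\|H_a\|_1^2+\|H_a\|_3^2)=\kappa^{-1}\langle(I+U\otimes U)H_a,H_a\rangle_1.$$
Equality holds for $F_j=y_jH_a$, with $y$ from (6). With $k=E(v,\cdot)$ we have $H_a(v,v)=\langle H_a,k\otimes k\rangle_1$. Lemma 2 therefore yields
$$W_*=\kappa\langle(I+U\otimes U)^{-1}(k\otimes k),k\otimes k\rangle_1.$$
The spectral theorem gives the stated integral. ∎

### 7.6 Proof of Theorem 4

*Approximation.* Define the functional $\Delta(f)=\sum_kw_kf(v_k)-f(v)$. We claim that, for a suitable $c_0$,
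$$\operatorname{var}\Delta(X)=(\Delta\otimes\Delta)K\le B\quad\text{whenever }X\sim\mathrm{GP}(0,K),\ \|K\|_s\le L. \tag{12}$$
In the first case of Section 2.3.2, this is (5). In the second case with $s\le2$, the functional $\Delta\otimes\Delta$ annihilates affine functions and is supported within distance $d$ of $v$ in each coordinate. Taylor's theorem gives the order $d^s$.

For $s>2$, let $v_0$ be the nearest node. Every other Lagrange weight contains the factor $v-v_0$ and is $\lesssim Nd$. Writing
$$\Delta(f)=f(v_0)-f(v)+\sum_{v_k\ne v_0}w_k\{f(v_k)-f(v_0)\}$$
shows that $\Delta(f)=\int f'\varphi$. Here $\|\varphi\|_{L^1}\lesssim d$, and $\varphi$ is supported within $O(1/N)$ of $v$. Let $K^{\rm T}$ be the Taylor polynomial of $K$ of degree $\ell$ at $(v,v)$. Then
$$(\Delta\otimes\Delta)K=\iint\varphi(u)\varphi(u')\,\partial_1\partial_2(K-K^{\rm T})(u,u')\,du\,du'\lesssim d^2N^{2-s}.$$
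This proves (12).

We also have
$$B+n^{-1/2}\|w\|_2^2\lesssim\rho(0). \tag{13}$$
To see this, note that $n^{-1/2}=(Nb_0)b_0^s$. In the first case, $\|w\|_2^2\lesssim1/(Nb_0)$ and $b_0^s\le n^{-1/2}$. In the second, $\|w\|_2^2\lesssim1$ and $n^{-1/2}\lesssim b_0^s$.

*Upper bound.* Put $\sigma_j^2=\mathbb E\widehat\sigma_j^2$ and $a=\sum_{k,l}w_kw_lA(v_k,v_l)$. Then $\sigma_2^2=\sigma_1^2+a/2$. By (12) and the triangle inequality in $L^2$,
$$|a^{1/2}-A(v,v)^{1/2}|\le B^{1/2},\qquad\sigma_1^2\le2E(v,v)+2B+L\|w\|_2^2.$$
Take $n_0$ large enough that $\delta\le1/2$. By Chebyshev's inequality, with probability at least $1-\alpha$ we have $|\widehat\sigma_j^2/\sigma_j^2-1|\le\delta$ for both $j=1,2$.

Under the null, $a\le B$, so (3) fails on this event. In general, on the same event the left side of (3) is at least $(1-2\delta)\sigma_1^2+a/6$. The right side is at most $(1+4\delta)\sigma_1^2+B/2$. The test therefore rejects when $a>36\delta\sigma_1^2+3B$. Since $a\ge A(v,v)/2-B$, (13) proves (i).

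*Lower bound.* We use two-point comparisons, as in Tsybakov (2009, Chapter 2). Compare $\theta^0=(0,0,e)$, whose last kernel is constant, with $\theta^1=(\phi\otimes\phi,0,e)$.

On the grid, put $M=e\mathbf 1\mathbf 1^T+\operatorname{diag}\{\tau(v_k)\}$. There are at most $2n$ independent transformed curves. Each has covariance $M$ under $\theta^0$ and $M+r\phi\phi^T$ under $\theta^1$, with $0\le r\le2$. Since $\{x-\log(1+x)\}/2\le x^2/4$ for $x\ge0$,
$$\mathrm{KL}(P_{\theta^1}\|P_{\theta^0})\le2n(\phi^TM^{-1}\phi)^2.$$

Let $\chi$ be smooth and supported in $[-1,1]$, with $0\le\chi\le1$ and $\chi=1$ on $[-1/2,1/2]$. For a small constant $\eta$, consider three choices of $\phi$.

(a) If $e>0$, take $\phi\equiv(\eta e/\sqrt n)^{1/2}$. Since $\mathbf 1^TM^{-1}\mathbf 1\le1/e$, we have $\phi^TM^{-1}\phi\le\eta/\sqrt n$.

(b) Take $\phi(u)=(\eta b_1^s)^{1/2}\chi\{(u-v)/b_1\}$, where $b_1=\min(n^{-1/(2s)},b_0)$. Then $\phi^TM^{-1}\phi\le L\eta b_1^s(2Nb_1+1)\le3L\eta/\sqrt n$.

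(c) If $d>0$, take
$$\phi(u)=\begin{cases}(\eta d^s)^{1/2}\chi\{(u-v)/d\},&s\le2,\\ (\eta N^{-s})^{1/2}N(u-v_0)\chi\{N(u-v_0)\},&s>2.\end{cases}$$
Then $\phi$ vanishes on the grid.

By scaling, $\|\phi\otimes\phi\|_s\lesssim\eta$ in each case. For small $\eta$, we have $\theta^1\in\Theta$, and Pinsker's inequality bounds the total variation distance by $\alpha$. The three values of $\phi(v)^2$ are $\eta$ times the three terms of $\rho(e)$. Choosing the largest proves (ii) with $c_2=\eta/3$. ∎

*Necessity of the grid condition.* Suppose that the grid is equally spaced and $N\lesssim n^{1/(2s)}$ along a subsequence. At $v=0$ we have $d=1/(2N)$. For small fixed $h$, a multiple of the kernel in (c), with multiplier at most one, has $A_n(v,v)=h/\sqrt n$ and $\|A_n\|_\infty\to0$. The data then have exactly the null distribution under $(0,0,e)$. Hence no test can satisfy both (i) and (ii) of Theorem 2 at this location.
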